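# HOW ACCURATE MUST SYNTHETIC DATA BE? EXACT MINIMAX RISK OF GAUSSIAN-DESIGN LOGISTIC REGRESSION WITH AN IMPERFECT GENERATOR

Claude

*Autonomous unpublished manuscript*

Regularization by synthetic data requires a generator, and a generator is rarely exact. We determine what an imperfect generator is worth in well-specified logistic regression with centered Gaussian covariates, fixed signal strength, and $n/p\to\delta\in(0,\infty)$. The generator is known. Its quality is described by a bound $K$ on the condition number of the true covariance relative to the synthetic covariance, and by the cosine similarity between the true and synthetic coefficients. We prove that the minimax squared error of the linear predictor, over all estimators, converges to the root of one scalar equation. For $\delta>1$, this risk increases strictly with $K$ up to $K=\delta/(\delta-1)$ and is constant afterwards. For $\delta\le1$, it increases strictly for all $K$. A rank-one error in the covariance is least favorable. The risk is attained by convex M-estimation tuned on a small validation sample, with a regularization that uses both observed and synthetic covariates. The risk formula extends to linear regression, probit regression, and other models with a bounded log-concave likelihood of bounded curvature.

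*Keywords and phrases:* synthetic data, catalytic prior, logistic regression, exact asymptotics, minimax risk.

## 1. Introduction

A catalytic prior stabilizes a complex model by adding down-weighted observations drawn from a simpler one (Huang et al., 2020). Li and Huang (2024) studied the resulting maximum a posteriori (MAP) estimator. They showed that it attains the rate $\min(p/n,1)$, and they found its exact limiting error when the dimension $p$ is proportional to the sample size $n$.

Two questions remain in that regime. First, the optimal rate is then a constant, which the zero estimator also attains. Only the exact minimax risk can tell whether synthetic data are being used well. Second, the exact asymptotics of Li and Huang take the synthetic covariates to have the same covariance as the observed ones. Practical generators, such as independent resampling of the coordinates, do not have this property. This paper finds the best possible performance when the generator is wrong by a prescribed amount, in both its covariates and its responses.

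### 1.1. Estimation with an imperfect generator

Let $\rho(t)=\log(1+e^t)$. For a positive definite matrix $\Sigma$, write $\langle b,b'\rangle_\Sigma=b^\top\Sigma b'$ and let $\|\cdot\|_\Sigma$ be the associated norm.

**Condition 1.** The observations $(X_i,Y_i)_{i\le n}$ are i.i.d., with $X_i\sim\mathcal N(0,\Sigma)$ in $\mathbb R^p$ and $Y_i\mid X_i\sim\mathrm{Bern}(\rho'(X_i^\top\beta_0))$. As $p\to\infty$, $n/p\to\delta\in(0,\infty)$.

The generator draws from the same model with a known, nonrandom pair $(\Sigma_*,\beta_s)$, where $\Sigma_*\succ0$. The choice $\beta_s=0$ gives non-informative responses. The unknown pair $(\Sigma,\beta_0)$ is related to the generator as follows.

**Condition 2.** For constants $\kappa>0$, $\xi\in[0,1)$ and $K\in[1,\infty)$,
$$
\frac{\lambda_{\max}(\Sigma_*^{-1}\Sigma)}{\lambda_{\min}(\Sigma_*^{-1}\Sigma)}\le K,\qquad \|\beta_0\|_\Sigma=\kappa,\qquad \langle\beta_0,\beta_s\rangle_\Sigma=\xi\kappa\|\beta_s\|_\Sigma .
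$$
If $\beta_s=0$, we take $\xi=0$.

Let $\mathcal P$ be the set of pairs satisfying Condition 2. The minimax risk is
$$
\mathcal R_p(\kappa,\xi,K)=\inf_{\widehat\beta}\ \sup_{(\Sigma,\beta_0)\in\mathcal P}\ \mathbb E\|\widehat\beta-\beta_0\|_\Sigma^2 . \tag{1}
$$
The infimum is over all randomized estimators that know the generator. It therefore covers every synthetic sample size, every weighting, and every scheme that resamples the observed data or fits a simpler model to them.

### 1.2. Our contribution

Under Conditions 1 and 2, we prove the following.

1. The risk (1) converges to an explicit limit for every $(\delta,\kappa,\xi,K)$, including $p>n$.
2. For $\delta>1$, knowledge of $\Sigma_*$ lowers this limit exactly when $K<\delta/(\delta-1)$. With five observations per covariate, the threshold is $K=1.25$.
3. One estimator attains the limit without knowing $K$ or $\xi$. For convergence in probability, it need not know $\kappa$ either.
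4. For $1<\delta<2$, the MAP estimator under the non-informative population catalytic prior has a worst-case cosine similarity of order at most $1/K$, however it is tuned. The optimal cosine similarity stays bounded away from zero as $K$ grows.

The main difficulty is that $\mathcal P$ allows every spectrum of bounded spread and every alignment of $\beta_0$ with the eigenvectors. Lemma C.1 is the inequality that reduces all these possibilities to a single rank-one perturbation.

### 1.3. Related literature

For a known covariance, Barbier et al. (2019) derived the Bayes risk of generalized linear models, and Dicker (2016) derived the minimax risk of linear regression over spheres. Our formula at $K=1$, $\xi=0$ agrees with theirs. For linear regression with arbitrary covariance, Dicker (2013) found the best risk among equivariant estimators, which agrees with our value beyond the threshold. To our knowledge, the exact minimax risk under a bound on the condition number has not been determined, even for linear regression. Lu (2026) obtained minimax rates for linear functionals under such a bound.

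The limiting risks of particular estimators under a general covariance are well understood (Dobriban and Wager, 2018; Loureiro et al., 2021). Rezaei et al. (2025) used calculations of this kind to study the selection of synthetic data. These results do not bound the risk of other procedures.

Our proofs use several existing ideas. Deforming the covariance along the coefficient vector is a known device for lower bounds on signal strength estimation (Verzelen and Gassiat, 2018; Kong and Valiant, 2018). We analyze a log-concave posterior by removing one observation, as in Talagrand (2011) and Sáenz and Sur (2026). Designing a loss by inverting a proximal map goes back to Bean et al. (2013); see also Advani and Ganguli (2016) and Taheri, Pedarsani and Thrampoulidis (2021). As in Li and Huang (2024), the analysis of the estimator rests on the convex Gaussian min-max theorem (CGMT).

### 1.4. Organization and notation

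Section 2 gives the minimax risk and the threshold. Section 3 constructs the optimal estimator. Section 4 treats other regression models, and Section 5 discusses open questions. The proofs are in the appendix.

We write $\mathbf I$ for an identity matrix, $\|\cdot\|$ for the Euclidean norm, and $Z$ for an independent standard normal variable. A linear change of coordinates and a rescaling of $\beta_s$ leave (1) unchanged. We therefore assume from now on that $\Sigma_*=\mathbf I$ and $\|\beta_s\|\in\{0,1\}$.

## 2. Minimax risk in the linear asymptotic regime

### 2.1. Exact asymptotics

Let $f(y\mid\eta)$ be the likelihood of a response $y$ when the linear predictor is $\eta$. For $v>0$, define the smoothed score
$$
\psi_v(y,\omega)=\partial_\omega\log\mathbb E f(y\mid\omega+\sqrt v Z).
$$
For $v\le\kappa^2$, define
$$
J(v)=\mathbb E\,\psi_v(Y,\omega)^2,\qquad \omega\sim\mathcal N(0,\kappa^2-v),\quad \eta=\omega+\sqrt vZ,\quad Y\sim f(\cdot\mid\eta). \tag{2}
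$$
This is the Fisher information in one response when its linear predictor is known up to an error of variance $v$.

Let $v_0=\kappa^2(1-\xi^2)$, which is the error of the best multiple of $\beta_s$. The minimax risk is determined by the equation
$$
\frac1v-\frac1{v_0}=\delta\left\{J(v)\Big(1-\frac{sv}{v_0}\Big)^2+\frac{s^2(v_0-v)}{v_0^2}\right\}. \tag{3}
$$

**Lemma 2.1.** *For each $s\in[0,1)$ with $\delta s\le1$, equation (3) has a unique solution $v(s)\in(0,v_0)$. The function $s\mapsto v(s)$ is continuous and strictly increasing.*

Define
$$
s_K=\min\Big\{1-\frac1K,\ \frac1\delta\Big\},\qquad v_*=v(s_K).
$$

**Theorem 2.2.** *Under Conditions 1 and 2,*
$$
\lim_{p\to\infty}\mathcal R_p(\kappa,\xi,K)=v_* .
$$
*More precisely, the following hold for every $\epsilon>0$.*

(i) *Every sequence of estimators satisfies*
$$
\sup_{\mathcal P}\ \mathbb P\Big(\inf_{c\in\mathbb R}\|c\widehat\beta-\beta_0\|_\Sigma^2\ge v_*-\epsilon\Big)\to1 .
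$$
*This remains true if the supremum is restricted to $\operatorname{rank}(\Sigma-\Sigma_*)\le1$.*

(ii) *The estimator of Section 3.2, which uses $\kappa$ but neither $\xi$ nor $K$, satisfies*
$$
\sup_{\mathcal P}\mathbb P\big(\|\widehat\beta-\beta_0\|_\Sigma^2>v_*+\epsilon\big)\to0,\qquad \limsup_{p\to\infty}\ \sup_{\mathcal P}\mathbb E\|\widehat\beta-\beta_0\|_\Sigma^2\le v_* .
$$

Since (i) allows any rescaling, the best cosine similarity that can be guaranteed in the inner product $\langle\cdot,\cdot\rangle_\Sigma$ is $(1-v_*/\kappa^2)^{1/2}$.

### 2.2. A threshold for the accuracy of the generator

**Corollary 2.3.** *Consider the limit $v_*$ as a function of $K$.*

(i) *If $\delta>1$, it is strictly increasing on $[1,\delta/(\delta-1)]$ and constant afterwards. The constant is less than $v_0$.*

(ii) *If $\delta\le1$, it is strictly increasing on $[1,\infty)$ and tends to $v_0$.*

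The threshold depends on neither $\kappa$ nor $\xi$. Beyond it, the risk $v_*$ is attained with zero weight on the synthetic covariates (Proposition 3.1). The synthetic responses still enter through $v_0$.

**Remark 1.** For $\delta>1$, the errors that make the synthetic covariates useless are hard to see. The least favorable covariance is $\mathbf I-suu^\top$, with $u$ a uniformly random direction and $s\le1/\delta<1/\sqrt\delta$. No test based on the $n$ observed covariate vectors consistently distinguishes this from $\mathbf I$ (Perry et al., 2018).

### 2.3. The least favorable prior is catalytic

The lower bound explains the threshold. Take $\beta_s=0$ for simplicity, and let $\widehat\Sigma=n^{-1}\sum_iX_iX_i^\top$. Appendix B constructs a joint prior on $(\Sigma,\beta_0)$. Apart from one coordinate, and with $\delta$ standing for the finite-sample ratio, the conditional prior of $\beta_0$ given the observed covariates is proportional to
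$$
\exp\Big\{-\frac{p}{2v_0}\,\beta^\top\big[\delta s\,\widehat\Sigma+(1-\delta s)(1-s)\Sigma_*\big]\beta\Big\}. \tag{4}
$$
This is a population catalytic prior with a Gaussian working likelihood, zero responses, and total weight $p/v_0$. Its covariates are observed rows with probability $\delta s$, and rescaled draws from the generator otherwise. The share of the generator reaches zero at $s=1/\delta$, that is, at $K=\delta/(\delta-1)$.

## 3. An optimal estimator

### 3.1. A family of convex estimators

Let $B=1/4$, the upper bound on $\rho''$. Call a tuning vector $\vartheta=(v,a,\gamma,\tau_0,\nu,c)\in[0,\infty)^6$ *admissible* if $v,a,\gamma>0$ and
$$
\gamma\Big(a+\frac{B}{1+Bv}\Big)<1. \tag{5}
$$
For each observation, define a function $g_i$ and a loss $L_i$ by
$$
g_i(w)=\psi_v(Y_i,\,cX_i^\top\beta_s+w)-aw,\qquad L_i'\big(w+\gamma g_i(w)\big)=-g_i(w),\qquad L_i(0)=0. \tag{6}
$$
By (5) and (A.2) below, the map $w\mapsto w+\gamma g_i(w)$ is an increasing bijection. Moreover, $L_i''=-g_i'/(1+\gamma g_i')$ is bounded and is at least $a$.

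Let $\Pi=\mathbf I-\beta_s\beta_s^\top$, and let $\varepsilon_i$ be independent standard normal variables. Define
$$
\widehat\beta_\vartheta=c\beta_s+\arg\min_{b\in\mathbb R^p}\Big\{\frac1n\sum_{i=1}^nL_i(X_i^\top b+\nu\varepsilon_i)+\frac{\tau_0}2\|\Pi b\|^2\Big\}. \tag{7}
$$
If there are several minimizers, we take the one of least norm.

The last term equals $\frac{\tau_0}{2}\mathbb E(X^{*\top}\Pi b)^2$ for a synthetic covariate vector $X^*$, so $\tau_0$ is the weight on the generator. The parameter $a$ regularizes at the observed covariates. The noise $\nu\varepsilon_i$ lets one smoothed score serve all covariances: it restores the least favorable noise level inside the loss when $\Sigma$ is more favorable.

**Proposition 3.1.** *Suppose Conditions 1 and 2 hold with $K>1$, and the eigenvalues of $\Sigma$ lie in $[1/(2K),2K]$. Every subsequence has a further subsequence and an admissible $\vartheta^\circ$ such that, along it,*
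$$
\|\widehat\beta_{\vartheta_p}-\beta_0\|_\Sigma^2\le v_*+o_P(1)
$$
*for all nonrandom admissible $\vartheta_p\to\vartheta^\circ$. If $s_K=1/\delta$, then $\vartheta^\circ$ has $\tau_0=\nu=0$.*

### 3.2. Selection of the tuning parameters

Let $T(y)=\psi_{\kappa^2}(y,0)/J(\kappa^2)$. In logistic regression this is $(y-\tfrac12)/\mathbb E\rho''(\kappa Z)$. The final estimator is computed in four steps.

1. Divide all covariate vectors by $\|X_1\|/\sqrt p$ and discard the first observation. This scaling is undone at the end.
2. Reserve a validation set $\mathcal V$ of $n_0=\lceil\sqrt n\rceil$ observations.
3. With $k=\lceil\log n\rceil$, compute (7) on the remaining observations for every admissible $\vartheta\in(k^{-1}\mathbb Z\cap[0,k])^6$.
4. Among these candidates and the zero vector, select a minimizer of
$$
\widehat R(b)=\frac1{n_0}\sum_{i\in\mathcal V}\big\{(X_i^\top b)^2-2T(Y_i)X_i^\top b\big\}.
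$$

This requires $O(\log^{12}n)$ convex programs. The signal strength enters only through $T$, and it can be estimated by the moment method of Kong and Valiant (2018).

**Proposition 3.2.** *Under Conditions 1 and 2, there is an estimator $\widehat\kappa$, not depending on $(\kappa,\xi,K)$, that is consistent uniformly over $\mathcal P$. The probability bound in Theorem 2.2(ii) remains valid when $T$ is computed with $\widehat\kappa$.*

### 3.3. Comparison with the MAP estimator

For $\beta_s=0$, the MAP estimator under the population catalytic prior is
$$
\widehat\beta_\infty(\tau)=\arg\max_b\ \sum_{i=1}^n\{Y_iX_i^\top b-\rho(X_i^\top b)\}-\tau\,\mathbb E\rho(X^{*\top}b).
$$
It regularizes through the generator alone.

**Proposition 3.3.** *Suppose Condition 1 holds with $\delta<2$, and let $\beta_s=0$. For every $K$, there is a sequence in $\mathcal P$ along which*
$$
\sup_{\tau>0}\frac{|\langle\widehat\beta_\infty(\tau),\beta_0\rangle_\Sigma|}{\kappa\|\widehat\beta_\infty(\tau)\|_\Sigma}\le\frac{\sqrt\delta}{K(1-\sqrt{\delta/2})}+o_P(1).
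$$

For $1<\delta<2$, Corollary 2.3 gives a positive lower bound on the optimal cosine similarity that is free of $K$. Thus, when $K$ is large, no choice of $\tau$ and no rescaling makes the MAP estimator minimax.

## 4. Extension to other regression models

The proofs of the main results use only the following properties of the likelihood.

**Condition 3.** The density $f(y\mid\eta)$ is positive and bounded, and the law it defines is not constant in $\eta$. The function $\ell(y,\eta)=-\log f(y\mid\eta)$ is twice continuously differentiable in $\eta$, with $0\le\partial_\eta^2\ell\le B$.

**Theorem 4.1.** *Replace the Bernoulli law in Condition 1 by a known likelihood satisfying Condition 3. Then Lemma 2.1, Theorem 2.2, Corollary 2.3 and Proposition 3.1 remain valid, with this $B$ in (5).*

This covers probit regression and Gaussian linear regression with known noise variance $\sigma_0^2$. In the linear model, $J(v)=1/(\sigma_0^2+v)$ and (3) reduces to a quadratic equation. For example, let $\delta=2$ and $v_0=\sigma_0^2=1$. The minimax risk is $\sqrt2-1\approx0.414$ at $K=1$, about $0.485$ at $K=1.5$, and $1/2$ for all $K\ge2$.

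Condition 3 also allows responses to be missing completely at random. Then $n$ counts all observed covariate vectors, and $J$ is multiplied by the probability that a response is observed. Unlabeled real covariates therefore move the threshold toward $K=1$.

## 5. Discussion

Equation (3) gives the exact minimax value of a generator whose covariates and responses may both be wrong. The least favorable prior supports a total synthetic weight proportional to $p$, as recommended by Huang et al. (2020). It also shows that this weight should move to the observed covariates as the generator deteriorates.

The results assume Gaussian covariates and a correctly specified likelihood, and they come without a rate of convergence. They are also worst-case statements: a generator beyond the threshold can still help at a particular $(\Sigma,\beta_0)$. It would be useful to treat non-Gaussian designs, to allow unbounded curvature as in Poisson regression, and to decide whether $\nu=0$ always suffices in (7).

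## Appendix A. The scalar equation

Appendices A–C work under Condition 3, so they also prove Theorem 4.1. Primes on $\ell$ denote derivatives in $\eta$.

Since $f(\cdot\mid\eta+t)$ integrates to one and $\ell''\le B$, we have $\mathbb E_\eta e^{-t\ell'(Y,\eta)}\le e^{Bt^2/2}$ for all $t$. The score is therefore centered and sub-Gaussian, and
$$
\mathrm{KL}\big(f(\cdot\mid\eta)\,\|\,f(\cdot\mid\eta+t)\big)\le Bt^2/2. \tag{A.1}
$$

Fix $(y,\omega,v)$, and consider the density in $\eta$ proportional to $f(y\mid\eta)e^{-(\eta-\omega)^2/(2v)}$. Let $S$ be its variance. Differentiation and integration by parts show that its mean is $\omega+v\psi_v$, that the mean of $\ell'$ is $-\psi_v$, and that
$$
-\partial_\omega\psi_v=(v-S)/v^2,\qquad 1=S/v+\operatorname{Cov}(\eta,\ell').
$$
We have $0\le\operatorname{Cov}(\eta,\ell')\le BS$, and hence $v/(1+Bv)\le S\le v$. Also $|\psi_v+\ell'(y,\omega+v\psi_v)|\le B\sqrt v$. Using the monotonicity of $\ell'$, we obtain
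$$
0\le-\partial_\omega\psi_v\le\frac B{1+Bv},\qquad |\psi_v(y,\omega)|\le|\ell'(y,\omega)|+B\sqrt v. \tag{A.2}
$$

In model (2), this density is the conditional density of $\eta$ given $(Y,\omega)$. Therefore
$$
\mathbb E[\psi_v\mid\omega]=0,\qquad \mathbb E[\psi_v\,(\eta-\omega)]=vJ(v),\qquad \mathbb ES=v-v^2J(v). \tag{A.3}
$$
It follows that $J(v)\le B/(1+Bv)<1/v$. If $J(v)=0$, then $\operatorname{Cov}(\eta,\ell')=0$ almost surely, so $\ell(y,\cdot)$ is affine for almost every $y$. It is then constant because $f$ is bounded, and Condition 3 excludes this. Thus $J(v)>0$.

The function $vJ(v)$ is continuous and nondecreasing. To see this, put $t=1/v-1/\kappa^2$. Observing $\omega$ is equivalent to observing $\sqrt t\,\eta$ plus independent standard normal noise. For this channel, the derivative in $t$ of the expected conditional variance is minus the expected squared conditional variance (Guo et al., 2011). Applying this fact conditionally on $Y$ gives
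$$
\frac d{dt}\{1-vJ(v)\}=\frac d{dt}\frac{\mathbb ES}{v}=\mathbb ES-\frac{\mathbb ES^2}v\ge0 .
$$

**Proof of Lemma 2.1.** Write $J=J(v)$ and
$$
q=v_0-v,\qquad r=1-\frac{sv}{v_0},\qquad a=\frac s{v_0r},\qquad \Gamma=J+a^2q. \tag{A.4}
$$
Then
$$
r(1+av)=1,\qquad r(1-aq)=1-s. \tag{A.5}
$$
Let $F(v,s)=\delta r^2\Gamma-q/(vv_0)$, which is the right side of (3) minus the left side. Define
$$
\Phi(v)=\delta\{1-r(1-vJ)\}+(1-\delta s)(1-s)\frac v{v_0r}. \tag{A.6}
$$
Expanding gives $\Phi(v)-1=(v/r)F(v,s)$.

Both terms of (A.6) are nondecreasing in $v$. The first is strictly increasing if $s>0$, and the second is strictly increasing if $s=0$. Further, $\Phi(0+)=0$ and $\Phi(v_0)=1+\delta(1-s)v_0J(v_0)>1$. This proves existence and uniqueness. Joint continuity of $\Phi$ in $(v,s)$ gives continuity of $v(s)$.

At the root, (A.5) yields
$$
\delta r^2\Gamma=\frac q{vv_0},\qquad \delta r^2(vJ-aq)=\frac{q(1-\delta s)}{v_0}. \tag{A.7}
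$$
Hence $\partial_sF=-2\delta r(vJ-aq)/v_0\le0$ there. For fixed $v$, the function $F$ is a strictly convex quadratic in $s$. So $s_1<s_2$ implies $F(v(s_2),s_1)>0$, and therefore $v(s_1)<v(s_2)$. ∎

**Proof of Corollary 2.3.** Only the limit in (ii) does not follow at once from Lemma 2.1. Suppose that $v(s)\uparrow\bar v<v_0$ as $s\uparrow1$. Passing to the limit in $\Phi=1$ gives
$$
1=\delta\{1-(1-\bar v/v_0)(1-\bar vJ(\bar v))\}<\delta,
$$
which contradicts $\delta\le1$. ∎

## Appendix B. Proof of Theorem 2.2(i)

By Lemma 2.1, it suffices to prove the bound with $v(s)$ in place of $v_*$, for each $s\in[0,1-1/K]$ with $\delta s<1$.

*Step 1: the prior.* Rotate the coordinates so that $\beta_s$ is a multiple of the last basis vector. Let the last covariate be an independent standard normal variable $\zeta$, with coefficient $\kappa\xi$. In the rest of this proof, $X_i$ and $\beta$ refer to the other $d=p-1$ coordinates.

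Put $\alpha=s/v_0$, $R_0=v_0/(1-s)$ and $\mu=(1-sn/d)/R_0$. The number $\mu$ has a positive limit. Draw
$$
\beta\sim\pi(\beta)\propto(1+\alpha\|\beta\|^2)^{-n/2}e^{-\mu d\|\beta\|^2/2},\qquad X_i\mid\beta\sim\mathcal N\big(0,(\mathbf I+\alpha\beta\beta^\top)^{-1}\big),
$$
and $Y_i\sim f(\cdot\mid\kappa\xi\zeta_i+X_i^\top\beta)$.

Write $\beta=\sqrt R\,u$, where $u$ is uniform on the sphere and independent of $R$. When $R=R_0$, the covariance of $X_i$ is $\mathbf I-suu^\top$ and the variance of $X_i^\top\beta$ is $v_0$. The full model then belongs to $\mathcal P$.

The log-density of $x=\log R$ is, up to a constant,
$$
\frac d2\Big\{x-\frac nd\log(1+\alpha e^x)-\mu e^x\Big\}.
$$
It is concave, is maximized at $\log R_0$, and has curvature of order $d$ near that point. Thus $R=R_0+O_P(d^{-1/2})$. All moments of $R$ are bounded, since $R$ is stochastically smaller than $\chi_d^2/(\mu d)$.

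*Step 2: an identity for the posterior.* The determinant factors in the densities of the $X_i$ cancel the first factor of $\pi$. This gives (4), and the posterior is proportional to $e^{-H}$, where
$$
H(\beta)=\sum_{i=1}^nh_i(X_i^\top\beta)+\frac{\mu d}2\|\beta\|^2,\qquad h_i(x)=\ell(Y_i,\kappa\xi\zeta_i+x)+\frac\alpha2x^2 .
$$
We use the inequality of Brascamp and Lieb (1976): under a density $e^{-H}$ with $\nabla^2H\succeq\mu d\,\mathbf I$,
$$
\operatorname{Var}\varphi\le(\mu d)^{-1}\mathbb E\|\nabla\varphi\|^2 . \tag{B.1}
$$
Let $\bar\beta$ be the posterior mean and $V$ the trace of the posterior covariance. Let $C_i$ be the posterior covariance of $X_i^\top\beta$ and $h_i'(X_i^\top\beta)$. By integration by parts, the posterior mean of $(\beta-\bar\beta)^\top\nabla H$ is $d$. That is,
$$
\frac1d\sum_{i=1}^nC_i+\mu V=1. \tag{B.2}
$$
By (B.1), $0\le C_i\le(B+\alpha)\|X_i\|^2/(\mu d)$. So $C_i$ is bounded in $L^2$, even conditionally on the other observations.

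*Step 3: removing one observation.* Let $\mathcal D^-$ be the first $n-1$ observations. Let $Q^-$ be the probability measure proportional to $\exp\{-H(\beta)+h_n(X_n^\top\beta)\}$. Denote its mean by $\bar\beta^-$ and the trace of its covariance by $V^-$.

Given $\mathcal D^-$, the law of $\beta$ is proportional to $(1+\alpha R)^{-1/2}Q^-$. Hence the pair $(\beta,X_n)$ has conditional density
$$
N e^{-\alpha(X_n^\top\beta)^2/2}\quad\text{with respect to }Q^-\otimes\mathcal N(0,\mathbf I),\qquad N=\mathbb E[\sqrt{1+\alpha R}\mid\mathcal D^-]. \tag{B.3}
$$
By Step 1, in probability,
$$
N\to(1-s)^{-1/2},\qquad V^-+\|\bar\beta^-\|^2=N^{-1}\mathbb E[R\sqrt{1+\alpha R}\mid\mathcal D^-]\to R_0 . \tag{B.4}
$$
Similarly, $V+\|\bar\beta\|^2\to R_0$.

Define $\mathsf v(V)=\min\{V/(1+\alpha V),v_0\}$ and $\mathsf c(v)=1-(1-\alpha v)(1-vJ(v))$, with $\mathsf c(0)=0$. We claim that
$$
\mathbb E[C_n\mid\mathcal D^-]=\mathsf c(\mathsf v(V^-))+o_P(1),\qquad V=V^-+o_P(1). \tag{B.5}
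$$
By compactness, it suffices to consider realizations of $\mathcal D^-$ along which (B.4) holds and $V^-$ converges to some $V_\infty\in[0,R_0]$.

Let $\beta^1,\beta^2$ be independent draws from $Q^-$. By (B.1), in probability,
$$
\|\beta^1-\bar\beta^-\|^2\to V_\infty,\qquad (\beta^1-\bar\beta^-)^\top(\beta^2-\bar\beta^-)\to0,\qquad (\beta^1-\bar\beta^-)^\top\bar\beta^-\to0 .
$$
Let $\Lambda$ be the law of $X_n^\top(\beta^1-\bar\beta^-)$ given $X_n$.

First work under the product measure in (B.3). The projections of the two centered draws on $X_n$ converge jointly to independent $\mathcal N(0,V_\infty)$ variables. Thus $\int\varphi\,d\Lambda$ converges in $L^2$ to $\mathbb E\varphi(\sqrt{V_\infty}Z)$ for each bounded continuous $\varphi$. The second moment of $\Lambda$ is a Gaussian quadratic form with mean $V^-$ and variance at most $2/(\mu^2d)$. Therefore $\Lambda\to\mathcal N(0,V_\infty)$ in probability in the quadratic Wasserstein distance. Also, $\omega_0=X_n^\top\bar\beta^-$ and $X_n^\top\beta-\omega_0$ converge jointly to independent centered normals with variances $R_0-V_\infty$ and $V_\infty$.

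The density in (B.3) is bounded and continuous in $X_n^\top\beta$. Under the true law, $\Lambda$ therefore has the same limit, and $(\omega_0,X_n^\top\beta)$ converges to the tilted Gaussian pair $(\omega_0,\eta')$. In this pair,
$$
\operatorname{Var}\eta'=\frac{R_0}{1+\alpha R_0}=v_0,\qquad \operatorname{Var}(\eta'\mid\omega_0)=\frac{V_\infty}{1+\alpha V_\infty}=:v .
$$

The posterior law of $X_n^\top\beta$ is obtained by shifting $\Lambda$ by $\omega_0$ and tilting by $e^{-h_n}$. The function $e^{-h_n}$ is bounded and $h_n'$ is Lipschitz. So for fixed $Y_n$, the covariance $C_n$ is continuous in $(\zeta_n,\omega_0,\Lambda)$. By (A.1), the law of $Y_n$ is continuous in total variation as a function of the linear predictor. Hence $C_n$ converges in law, and its expectation converges by the $L^2$ bound.

If $V_\infty=0$, the limit is zero. Otherwise, the limiting tilted density is proportional to $\exp\{-h_n(x)-(x-\omega_0)^2/(2V_\infty)\}$. This is the conditional density of $\eta'$ given $(\zeta_n,\omega_0,Y_n)$. Integration by parts shows that the limit of $C_n$ is
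$$
1-\operatorname{Var}(\eta'\mid\zeta_n,\omega_0,Y_n)/V_\infty .
$$
The linear predictor $\kappa\xi\zeta_n+\eta'$ has variance $\kappa^2$, and conditional variance $v$ given $(\zeta_n,\omega_0)$. By (A.3) and $v/V_\infty=1-\alpha v$, the limit has expectation $\mathsf c(v)$. This proves the first claim in (B.5).

The same argument shows that $\int e^{-h_n}dQ^-$ converges in law to a positive variable. So the density of the posterior with respect to $Q^-$ has supremum $O_P(1)$. Applying (B.1) to linear functions gives $\|\bar\beta-\bar\beta^-\|=O_P(d^{-1/2})$. The second claim now follows from (B.4) and its analogue for $V$.

*Step 4: the limit of $V$.* Let $\chi=\Phi-1$, a continuous function on $[0,v_0]$. Multiply (B.2) by $\chi(\mathsf v(V))$ and use exchangeability:
$$
\mathbb E\Big[\chi(\mathsf v(V))\Big(\frac ndC_n+\mu V-1\Big)\Big]=0 .
$$
Replace $V$ by $V^-$, condition on $\mathcal D^-$, and apply (B.5). Since $V^-\le R_0+o_P(1)$, definition (A.6) gives
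$$
\frac nd\,\mathsf c(\mathsf v(V^-))+\mu V^--1=\chi(\mathsf v(V^-))+o_P(1).
$$
Hence $\mathbb E\,\chi(\mathsf v(V^-))^2\to0$. The only zero of $\chi$ is $v(s)$, so $V\to V_s:=v(s)/(1-\alpha v(s))$ in probability.

*Step 5: the risk.* Let $b$ consist of the first $d$ coordinates of any estimator. By (B.1), $|b^\top\beta|\le\|b\|(\|\bar\beta\|+o_P(1))$. For any $k\in(1-V_s/R_0,1)$, the event $\mathcal E=\{(b^\top u)^2>k\|b\|^2\}$ therefore has vanishing probability.

Let $\mathbb P_R$ be the joint law of $u$, the data and the estimator, given $R$. By Step 1, there are numbers $R_d=R_0+O(d^{-1/2})$ with $\mathbb P_{R_d}(\mathcal E)\to0$. The formula for Gaussian divergences and (A.1) give
$$
\mathrm{KL}(\mathbb P_{R_0}\|\mathbb P_{R_d})=O\big(n(R_d-R_0)^2\big)=O(1).
$$
This divergence is at least $\mathbb P_{R_0}(\mathcal E)\log\{1/\mathbb P_{R_d}(\mathcal E)\}-\log2$. Thus $\mathbb P_{R_0}(\mathcal E)\to0$.

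Now let $R=R_0$. Outside $\mathcal E$, the squared cosine between $b$ and $\beta$ in the inner product defined by $\mathbf I-suu^\top$ is at most $(1-s)k/(1-sk)$. Every multiple of the estimator then has loss at least $v_0(1-k)/(1-sk)$. As $k\downarrow1-V_s/R_0$, this tends to $V_s/(1+\alpha V_s)=v(s)$. Since $\mathbb P_{R_0}$ is a mixture of members of $\mathcal P$ with $\operatorname{rank}(\Sigma-\mathbf I)\le1$, the proof is complete. ∎

## Appendix C. The upper bound

Until Section C.3, let $K>1$, $s=s_K$ and $v=v_*$. We use the notation (A.4).

### C.1. An inequality for all spectra

Put $\bar w=q(J+a)/(v_0J)$. Then $1-\bar w=(vJ-aq)/(v_0J)$. By (A.7), $\bar w\in(0,1]$, and $\bar w=1$ exactly when $\delta s=1$.

**Lemma C.1.** *Let $A\succeq0$, and suppose its nonzero eigenvalues have ratios at most $K$. Let $\theta\in\operatorname{range}(A)$ satisfy $\|\theta\|^2=v_0$. Choose the unique $\lambda\ge0$ for which $W=(\mathbf I+\lambda A)^{-1}$ satisfies $\theta^\top W\theta=v_0\bar w$. If $w_+$ is the largest eigenvalue of $W$ on $\operatorname{range}(A)$, then*
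$$
w_+\le\delta vr(J+a),\qquad J^2\|W\theta\|^2+\frac{\Gamma w_+^2}\delta\le q(J+a)^2 .
$$

**Proof.** The function $\phi(x)=x/(1-s+sx)$ is increasing and concave on $[0,1]$. Put $D=1-s+s\bar w$ and $\hat w=\phi(\bar w)$. From (A.5) and (A.7),
$$
D=\frac{r\Gamma}J,\qquad \hat w=\delta vr(J+a),\qquad \hat w-\bar w=\hat ws(1-\bar w),\qquad \phi'(\bar w)=\frac{1-s}{D^2}.
$$
These identities and (A.7) give
$$
J^2v_0\bar w^2+\frac{\Gamma\hat w^2}\delta=(J+a)^2\Big(\frac{q^2}{v_0}+\frac{qv}{v_0}\Big)=q(J+a)^2,\qquad \frac\Gamma{\delta D^2}=\frac{J^2v_0v}q . \tag{C.1}
$$

Let $x\le\bar w$ be the smallest eigenvalue of $W$. We have $w_+\le\phi(x)$. Indeed, if $\delta s<1$, this is the bound $K=1/(1-s)$ on the eigenvalue ratios. If $\delta s=1$, then $W=\mathbf I$. Hence $w_+\le\hat w$, which is the first assertion.

The spectral measure of $W$ at $\theta/\sqrt{v_0}$ is supported on $[x,\hat w]$ and has mean $\bar w$. Integrating $(\hat w-y)(y-x)\ge0$ against it gives
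$$
\|W\theta\|^2\le v_0\{\bar w^2+(\hat w-\bar w)(\bar w-x)\}.
$$
Concavity of $\phi$ gives
$$
w_+^2\le\hat w\phi(x)\le\hat w^2-\hat w\phi'(\bar w)(\bar w-x).
$$
Combining these bounds with (C.1), we obtain
$$
J^2\|W\theta\|^2+\frac{\Gamma w_+^2}\delta\le q(J+a)^2+J^2v_0\hat w(\bar w-x)\Big\{s(1-\bar w)-\frac{(1-s)v}q\Big\}.
$$
It remains to show that the expression in braces is nonpositive. Since $1/J\ge v$, and $aq\le1$ by (A.5),
$$
s(1-\bar w)=\frac s{v_0}\Big(v-\frac{aq}J\Big)\le\frac{sv}{v_0}(1-aq)=av(1-s)\le\frac{(1-s)v}q . \qquad∎
$$

### C.2. Proof of Proposition 3.1

We use the following form of the CGMT (Thrampoulidis, Oymak and Hassibi, 2015). Let $\widetilde{\mathbf Z}\in\mathbb R^{n\times p}$, $G\in\mathbb R^n$ and $h\in\mathbb R^p$ have independent standard normal entries. For compact sets $\mathcal S,\mathcal U$, a continuous function $\varphi$ and a fixed $p\times p$ matrix $P$, put
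$$
\mathrm{PO}=\min_{t\in\mathcal S}\max_{u\in\mathcal U}\{u^\top\widetilde{\mathbf Z}Pt+\varphi(t,u)\},\qquad \mathrm{AO}=\min_{t\in\mathcal S}\max_{u\in\mathcal U}\{\|Pt\|u^\top G-\|u\|h^\top Pt+\varphi(t,u)\}.
$$
Then $\mathbb P(\mathrm{PO}<x)\le2\mathbb P(\mathrm{AO}\le x)$. If both sets are convex and $\varphi$ is convex-concave, then also $\mathbb P(\mathrm{PO}>x)\le2\mathbb P(\mathrm{AO}\ge x)$. The published statement has $P=\mathbf I$. A change of variables gives it for invertible $P$, and continuity gives it for all $P$.

*Step 1: whitening and tuning.* Let $c_p\beta_s$ be the projection of $\beta_0$ on $\beta_s$ in the inner product $\langle\cdot,\cdot\rangle_\Sigma$. Let $e$ be the unit vector along $\Sigma^{1/2}\beta_s$. If $\beta_s=0$, take $c_p=0$ and $e=0$. Put
$$
\theta=\Sigma^{1/2}(\beta_0-c_p\beta_s),\qquad A=\Sigma^{-1/2}\Pi\Sigma^{-1/2}.
$$
Then $\|\theta\|^2=v_0$, $\theta\perp e$, and $e$ spans the kernel of $A$. The nonzero eigenvalues of $A$ are those of $\Pi\Sigma^{-1}\Pi$, so they lie between the extreme eigenvalues of $\Sigma^{-1}$.

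Take $\lambda$ and $W$ from Lemma C.1. The number $\lambda$ is bounded, and it is bounded away from zero if $\delta s<1$. Pass to a subsequence along which the following limits exist:
$$
c=\lim c_p,\qquad \tau_0=(J+a)\lim\lambda,\qquad \gamma=\lim\frac{\operatorname{tr}W}{n(J+a)},\qquad m=\lim\frac{J^2\|W\theta\|^2+\Gamma\operatorname{tr}(W^2)/n}{(J+a)^2}.
$$
The kernel of $A$ has dimension at most one, so Lemma C.1 gives $\gamma\le vr$ and $m\le q$. The eigenvalues of $W$ are bounded away from zero, so $\gamma>0$ and $m>q^2/v_0$.

Put $\sigma^2=m-q^2/v_0$, $\nu^2=q-m$, and $\vartheta^\circ=(v,a,\gamma,\tau_0,\nu,c)$. This vector is admissible because $vr(a+1/v)=1$ and $B/(1+Bv)<1/v$. If $\delta s=1$, then $W=\mathbf I$, and (C.1) shows that $\tau_0=\nu=0$.

Fix $\vartheta_p\to\vartheta^\circ$, and let $g_i,L_i$ be defined with $\vartheta_p$. Write $\gamma_p,\nu_p,\tau_{0,p}$ for the corresponding coordinates of $\vartheta_p$. Let $\mathbf Z$ have rows $\Sigma^{-1/2}X_i$. In the variable $t=\Sigma^{1/2}b$, the objective in (7) is
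$$
\mathcal F(t)=\frac1n\sum_iL_i\big((\mathbf Zt)_i+\nu_p\varepsilon_i\big)+\frac{\tau_{0,p}}2t^\top At .
$$
It suffices to prove that its minimizer $\hat t$ satisfies $\|\hat t-\theta\|^2\le v+o_P(1)$.

*Step 2: the auxiliary problem.* Put $\eta'=\mathbf Z\theta$ and $\zeta=\mathbf Ze$, so that the vector of linear predictors is $\kappa\xi\zeta+\eta'$. Let $P$ project onto the orthogonal complement of $\theta$ and $e$. The matrix $\mathbf ZP$ is independent of $(\eta',\zeta,Y,\varepsilon)$.

Condition on $(\eta',\zeta,Y,\varepsilon)$ and write each $L_i$ through its convex conjugate $L_i^*$. The auxiliary objective is
$$
\Psi(t,u)=\frac1n\Big[u^\top\Big(\frac{\theta^\top t}{v_0}\eta'+(e^\top t)\zeta+\nu_p\varepsilon+\|Pt\|G\Big)-\|u\|h^\top Pt-\sum_iL_i^*(u_i)\Big]+\frac{\tau_{0,p}}2t^\top At .
$$
We show that the following pair is an approximate saddle point:
$$
t^\circ=\frac{W(J\theta+\sqrt{\Gamma/n}\,h)}{J+a},\qquad u_i^\circ=-g_i(w_i),\quad\text{where } w=\frac q{v_0}\eta'+\sigma G+\nu\varepsilon .
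$$
Concentration of Gaussian linear and quadratic forms gives, in probability,
$$
\theta^\top t^\circ\to q,\qquad e^\top t^\circ\to0,\qquad \|Pt^\circ\|\to\sigma,\qquad \frac{h^\top Pt^\circ}{\sqrt n}\to\gamma\sqrt\Gamma . \tag{C.2}
$$
In particular, $\|t^\circ-\theta\|^2\to m-2q+v_0\le v$.

We have $\operatorname{Var}w_i=\operatorname{Cov}(w_i,\eta_i')=q$. Thus $\eta_i'-w_i\sim\mathcal N(0,v)$ is independent of $(\zeta_i,w_i)$, and $\omega_i=\kappa\xi\zeta_i+w_i$ follows model (2). Let $U$ be any linear combination of $\eta_i',\zeta_i,G_i,\varepsilon_i$. Regressing $U$ on $(\zeta_i,w_i,\eta_i'-w_i)$ and using (A.3), we obtain
$$
\mathbb E\big[U\{\psi_v(Y_i,\omega_i)-aw_i\}\big]=J\operatorname{Cov}(U,\eta_i'-w_i)-a\operatorname{Cov}(U,w_i).
$$
By (A.2), the variables $g_i(w_i)$ have bounded moments of all orders. By dominated convergence, they tend in $L^2$ to $\psi_v(Y_i,\omega_i)-aw_i$. Hence, in probability,
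$$
\frac{u^{\circ\top}\eta'}n\to aq-Jv,\qquad \frac{u^{\circ\top}\zeta}n\to0,\qquad \frac{u^{\circ\top}G}n\to(J+a)\sigma,\qquad \frac{\|u^\circ\|^2}n\to\Gamma . \tag{C.3}
$$

With probability tending to one, $u^{\circ\top}G>0$ and $h^\top Pt^\circ>0$. On this event, $\Psi(\cdot,u^\circ)$ is convex and $\Psi(t^\circ,\cdot)$ is concave. By (C.2) and (C.3), with errors measured in Euclidean norm,
$$
\begin{aligned}
\nabla_t\Psi(t^\circ,u^\circ)&=\frac{aq-Jv}{v_0}\theta+(J+a)\Big(t^\circ-\frac q{v_0}\theta\Big)-\sqrt{\Gamma/n}\,h+(J+a)\lambda At^\circ+o_P(1)\\
&=(J+a)W^{-1}t^\circ-J\theta-\sqrt{\Gamma/n}\,h+o_P(1)=o_P(1).
\end{aligned}
$$
By (6), $(L_i^*)'(u_i^\circ)=w_i-\gamma_pu_i^\circ$. Therefore
$$
n\nabla_u\Psi(t^\circ,u^\circ)=w-\gamma u^\circ-(w-\gamma_pu^\circ)+o_P(\sqrt n)=o_P(\sqrt n).
$$
Since $L_i(0)=0$ and $L_i''$ is bounded, $|L_i^*(u_i^\circ)|\le C(w_i^2+u_i^{\circ2})$ for a constant $C$. Chebyshev's inequality then shows that $\Psi(t^\circ,u^\circ)=x_p+o_P(1)$ for some nonrandom $x_p$. Consequently, uniformly over bounded $\|t\|$ and bounded $\|u\|/\sqrt n$,
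$$
\Psi(t,u^\circ)\ge x_p-o_P(1),\qquad \Psi(t^\circ,u)\le x_p+o_P(1). \tag{C.4}
$$

*Step 3: return to the original problem.* Fix $\epsilon>0$. Let $\mathcal S_1$ and $\mathcal S_2$ be the closed balls centered at $\theta$ with radii $\sqrt v+\epsilon$ and $\sqrt v+\epsilon+1$. Let $\mathcal U=\{u:\|u\|\le C\sqrt n\}$.

The functions $L_i'$ are uniformly Lipschitz, $L_i'(0)$ has bounded moments, and $\|\mathbf Z\|_{\rm op}/\sqrt n$ converges. So for large $C$, with probability tending to one, $\mathcal U$ contains $u^\circ$ and the maximizing dual vector for every $t\in\mathcal S_2$. Also $t^\circ\in\mathcal S_1$ with probability tending to one.

Apply the first CGMT inequality on $\mathcal S_2$ and the second on $\mathcal S_1$. With (C.4), they give
$$
\min_{\mathcal S_1}\mathcal F\le\min_{\mathcal S_2}\mathcal F+o_P(1). \tag{C.5}
$$

For large $p$, we have $\nabla^2\mathcal F\succeq\frac a2\mathbf Z^\top\mathbf Z/n+\tau_{0,p}A$. With probability tending to one, this matrix is bounded below by a fixed positive multiple of $\mathbf I$, for the following reasons.

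- If $\delta s=1$, then $\delta>1$, and $\lambda_{\min}(\mathbf Z^\top\mathbf Z/n)\to(1-\delta^{-1/2})^2$.
- If $\delta s<1$, then $\tau_0>0$, and $A$ controls the component $t_\perp$ of $t$ orthogonal to $e$. When $e\neq0$, the remaining component is controlled by $\|\mathbf Zt\|^2\ge\frac12\|\mathbf Ze\|^2(e^\top t)^2-\|\mathbf Z\|_{\rm op}^2\|t_\perp\|^2$.

By strong convexity and (C.5), the minimizer of $\mathcal F$ on $\mathcal S_2$ is within $o_P(1)$ of $\mathcal S_1$. It is then interior to $\mathcal S_2$, so it equals $\hat t$. Since $\epsilon$ was arbitrary, the proposition follows. ∎

### C.3. Proof of Theorem 2.2(ii)

The classes $\mathcal P$ increase with $K$, the estimator does not depend on $K$, and $v_*$ is continuous in $K$. We may therefore assume $K>1$.

After the first step of the procedure, the covariance has eigenvalues in $[1/(2K),2K]$ with probability tending to one, uniformly over $\mathcal P$. Condition on $X_1$. Removing $n_0+1$ observations does not change $\delta$, and every admissible vector is a limit of admissible grid points. Proposition 3.1 and a subsequence argument then show that the best candidate has loss at most $v_*+o_P(1)$, uniformly over $\mathcal P$.

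By (A.3) with $v=\kappa^2$, we have $\mathbb E[T(Y)X]=\Sigma\beta_0$. For a nonzero candidate $b$, divide the two averages in $\widehat R(b)$ by $\|b\|_\Sigma^2$ and $\|b\|_\Sigma$, respectively. Given the training data, each has variance $O(1/n_0)$. There are $o(n_0)$ candidates, so Chebyshev's inequality and a union bound give, simultaneously for all of them,
$$
\big|\widehat R(b)+\kappa^2-\|b-\beta_0\|_\Sigma^2\big|\le o_P(1)\big(1+\|b-\beta_0\|_\Sigma^2\big). \tag{C.6}
$$
This proves the probability bound.

For the expectation, use $\widehat R(\widehat\beta)\le\widehat R(0)=0$ and the Cauchy–Schwarz inequality. They give
$$
\|\widehat\beta\|_\Sigma^2\le\frac{4\Delta}{n_0}\sum_{i\in\mathcal V}T(Y_i)^2,\qquad \Delta=\max_{b}\frac{n_0\|b\|_\Sigma^2}{\sum_{i\in\mathcal V}(X_i^\top b)^2},
$$
where the maximum is over nonzero candidates. Each ratio has the law of $n_0/\chi^2_{n_0}$, so $\mathbb E(\Delta-1)_+^2=o(1)$. By (A.2), $T(Y)$ has all moments. The loss is thus bounded in $L^{3/2}$, and the bound on its expectation follows. Together with part (i), this proves that $\mathcal R_p\to v_*$. ∎

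## Appendix D. Remaining proofs for logistic regression

**Proof of Proposition 3.2.** Rescale the covariates as in Section 3.2. Let $z=\mathbb E[(Y-\frac12)X]$. By Stein's identity,
$$
z^\top\Sigma^{-1}z=\{\mathbb E[Z\rho'(\kappa Z)]\}^2 .
$$
This is a continuous, strictly increasing function of $\kappa$, bounded by one. If the eigenvalues of $\Sigma$ lie in $[1/j,j]$, it differs by at most $e^{-j}$ from
$$
j^{-1}\sum_{l=0}^{j^3-1}z^\top(\mathbf I-\Sigma/j)^lz .
$$
For fixed $j$ and $l$, split the sample into $l+2$ groups of nearly equal size. Estimate the $l$th term by
$$
\hat z_0^\top(\mathbf I-\widehat\Sigma_1/j)\cdots(\mathbf I-\widehat\Sigma_l/j)\,\hat z_{l+1},
$$
where each factor uses the sample moment from its own group.

The factors are independent and have norm $O_P(1)$. For fixed unit vectors $x$ and $y$, both $x^\top(\widehat\Sigma_k-\Sigma)y$ and $x^\top(\hat z_k-z)$ are $O_P(n^{-1/2})$. Replacing the factors by their means one at a time therefore proves consistency, uniformly over the stated range of spectra.

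Let $j\to\infty$ sufficiently slowly and invert the function of $\kappa$ to obtain $\widehat\kappa$. Using $\widehat\kappa$ multiplies $T$ by $1+o_P(1)$, which preserves (C.6). ∎

**Proof of Proposition 3.3.** Take $\Sigma=\operatorname{diag}(1/K,1,\dots,1)$ and $\beta_0=(\kappa\sqrt K,0,\dots,0)^\top$. The first-order condition for $b=\widehat\beta_\infty(\tau)$ is
$$
\sum_i\{Y_i-\rho'(X_i^\top b)\}X_i=\tau\,\mathbb E[\rho''(\|b\|Z)]\,b .
$$
Thus $b=\sum_ix_i(2Y_i-1)X_i$ for a vector $x$ with positive entries. By the Cauchy–Schwarz inequality, $|b_1|\le\|x\|\sqrt{n/K}\,(1+o_P(1))$.

The entries $(2Y_i-1)X_{ij}$ with $j\ge2$ are independent standard normal variables. Apply the first CGMT inequality to this matrix, minimizing over nonnegative unit vectors and maximizing over unit vectors. It gives
$$
\|(b_2,\dots,b_p)\|\ge\|x\|\big\{\sqrt p-\sqrt{n/2}-o_P(\sqrt p)\big\}.
$$
Both bounds hold uniformly in $x\ge0$, and hence in $\tau$. The absolute cosine similarity is at most $K^{-1/2}|b_1|/\|(b_2,\dots,b_p)\|$, which gives the result. ∎
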